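# Should Workers Share Their Sample? A Square-Root Law for Probabilistic Synchronous Parallel

Claude

*Autonomous unpublished manuscript*

**Abstract**—In Probabilistic Synchronous Parallel (PSP), each of $P$ workers waits for a random sample of $\beta$ workers. The sample can be drawn once for everybody, or separately by each worker. No single worker can tell these options apart, yet we show that they scale very differently. We consider samples that are redrawn at every iteration, are independent of the compute times, and are kept until the barrier clears. Sharing the sample is stochastically fastest on every input. For i.i.d. compute times of variance at most $\sigma^2$, a system that draws $g$ independent samples per iteration idles at most $\sigma\sqrt{g\beta}$ per iteration. For fixed $g$, $\beta$ and staleness, this is the exact worst case as $P\to\infty$. With one sample per worker and zero staleness, the worst case is of order $\sigma\sqrt{P/\log_{\beta+1}P}$. Finally, consider all symmetric barriers of this sampling type whose mean lag is at most $\lambda\ge1$ iterations on every input. For large $P$, their least worst-case idle time is of order $\sigma\sqrt{(\ln P)/\lambda}$, and a shared sample attains it.

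**Index Terms**—Barrier control, distributed learning, stragglers, last-passage percolation

## 1 INTRODUCTION

In distributed training, the barrier decides how long fast workers wait for slow ones. Bulk Synchronous Parallel (BSP) waits for everyone at every iteration. Stale Synchronous Parallel (SSP) also waits for everyone, but tolerates a gap of $s$ iterations [4]. Probabilistic Synchronous Parallel (PSP), due to Wang, Catterall and Mortier [2] and developed for federated learning by Zhao et al. [1], applies these tests to a random sample of $\beta$ workers.

The description in [1] has two readings. In its centralised form, the server builds one subset of the workers. In its formal definition, each worker draws its own. In both cases a worker faces $\beta$ uniformly random peers, and the analysis in [1] does not separate the two. This raises a question: *does it matter whether the workers share their sample?*

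We find that it decides whether PSP scales. The cost of the barrier is governed by the number of workers that *somebody* waits for. This number is $\beta$ for a shared sample, but is of order $P$ for private samples, even when $\beta=1$.

Our contributions, for the model of Section 3, are the following.

- We prove that sharing is stochastically the fastest way to correlate the workers' samples, for arbitrary compute times (Theorem 1).
- We prove a square-root law for compute times that are independent across iterations, allowing heterogeneous and correlated workers (Theorem 2). For i.i.d. times its constant is exact in the worst case (Theorem 3).
- For i.i.d. times and zero staleness, we determine the worst-case idle time up to absolute constants, from one shared sample to $P$ private ones (Theorem 4).
- For a fixed compute-time law and fixed parameters, we show that shared sampling scales exactly when the variance is finite, and private sampling exactly when an exponential moment is finite (Theorem 5).
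- We determine, up to constants, the best trade-off between idle time and consistency over all symmetric sampling barriers. A shared sample attains it (Theorem 6).

Section 2 reviews earlier work. Section 3 gives the model and Section 4 an implementation. Section 5 analyses idle time, Section 6 compares barriers, and Section 7 concludes.

## 2 BACKGROUND AND RELATED WORK

### 2.1 Sampled Barriers

The analyses in [1], [2] start from an assumed distribution of lags and bound the error of stochastic gradient descent. They study throughput by experiment. Behfar and Mortier [3] adapt the sampling probabilities to device availability. We start from the compute times and derive both throughput and lag.

Random checks appeared earlier in parallel simulation. Greenberg, Shenker and Stolyar [5] let each processor compare its clock with randomly chosen others, and Korniss et al. [6] add random links to a ring. In both, processors have their own random partners.

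### 2.2 Scalability of Local Synchronisation

For fixed networks, scalability depends on geometry and on tails. Martin [7] proves that a line of queues with blocking scales if $\int_0^\infty\mathbb P(X>x)^{1/2}dx<\infty$, which is stronger than finite variance. Zeng, Tan and Xia [8] relate the critical tail index to the dimension of a fork-join network. Fazel, Burchard and Liebeherr [9] compute idle probabilities for Ring AllReduce in a Markovian model. For one global barrier, Arnold and Groeneveld [13] bound the expected maximum of $P$ possibly dependent variables of mean $\mu$ and variance $\sigma^2$ by $\mu+\sigma\sqrt{P-1}$.

The closest mathematical work is by Foss, Martin and Schmidt [10]. They show that long-range last-passage percolation on the line grows linearly exactly when the weights have a finite second moment. A version of their model appears in the proof of Theorem 5(a). We know of no earlier comparison of shared and private samples, nor of earlier versions of the sharp constant or the trade-off proved here.

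### 2.3 Borrowed Techniques

Writing finishing times as heaviest paths is standard [11]. Theorem 1 applies the Fréchet bound one round at a time. The second-moment balance behind Theorem 2 is in the spirit of Kingman's bound for a single queue [12]. Lemma 4 uses the greedy rule for random intervals studied by Justicz, Scheinerman and Winkler [14]. The exploration in Theorem 4 is a form of rumour spreading [15].

## 3 SHARED AND PRIVATE SAMPLING

### 3.1 Sampling Barriers

There are $P\ge2$ workers. Worker $i$ needs time $X_{i,k}\ge0$ for step $k\ge1$ and finishes it at time $T_{i,k}$. We put $T_{i,k}=0$ for $k\le0$. After step $k$, worker $i$ takes a set $S_{i,k}$ of workers and waits until all of them have finished step $k-s$:

$$T_{i,k+1}=\max\Big\{T_{i,k},\ \max_{j\in S_{i,k}}T_{j,k-s}\Big\}+X_{i,k+1}.\tag{1}$$

An empty maximum is $0$. A blocked worker keeps its sample.

We call the family $(S_{i,k})_{i\le P}$ *round $k$*. In a **sampling barrier**, the rounds are i.i.d. and independent of the compute times. Within a round, any joint law is allowed. The barrier is **symmetric** if this law is invariant under a group of relabellings that acts transitively on the workers. Examples include BSP, SSP, waiting for neighbours in a vertex-transitive graph, and waiting for a partner in a uniform random matching.

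Draw arcs $(i,k)\to(i,k+1)$, and $(j,k-s)\to(i,k+1)$ for $j\in S_{i,k}$, between steps numbered at least 1. Give vertex $(i,k)$ the weight $X_{i,k}$. By (1), $T_{i,n}$ is the largest weight of a path ending at $(i,n)$, and that path may be taken to start at step 1. In particular, finishing times can only grow when samples or compute times grow, or when $s$ decreases.

### 3.2 The Number of Samples

Split the workers into $g$ equal groups, where $g$ divides $P$. In each round, every group independently draws a uniform $\beta$-subset of *all* $P$ workers, and its members use that subset. We call this symmetric barrier $\mathrm{PSP}(g,\beta,s)$. The case $g=1$ is **shared** sampling, and $g=P$ is **private** sampling. The samples seen by any one worker have the same law for every $g$.

### 3.3 Metrics

The *time per iteration* is
$$\tau=\limsup_{n\to\infty}\frac1n\,\mathbb E\max_iT_{i,n}.$$
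When all $X_{i,k}$ are i.i.d. with mean $\mu$, the *idle time* is $\iota=\tau-\mu$. The *worst-case idle time* $\iota^*$ is the supremum of $\iota$ over all laws on $[0,\infty)$ with variance at most $\sigma^2$, where $\sigma>0$.

For consistency, let $\Lambda_{i,k,j}$ count the steps later than $k$ that worker $j$ starts strictly before time $T_{i,k}$. The *lag* of a barrier is

$$\sup_{X,\,k,\,j}\ \frac1P\sum_i\mathbb E\,\Lambda_{i,k,j},$$

where $X$ ranges over all deterministic arrays of compute times. If the lag is at most $\lambda$, an average update of any step is overtaken by at most $\lambda P$ updates of later steps, in expectation. Lag thus controls the reordering that [1] calls sequence inconsistency. SSP has lag at most $s$.

**TABLE 1: Notation**

| Symbol | Meaning |
|---|---|
| $g,\ \beta,\ s$ | Samples per round, sample size, staleness |
| $\tau,\ \iota,\ \iota^*$ | Time per iteration, idle time, worst-case idle time |
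| $K_d$ | Number of workers $l$ with a path from $(l,1)$ to $(1,d+1)$ |
| $H_P$ | $1+\frac12+\dots+\frac1P$ |

## 4 IMPLEMENTATION

Sharing needs no coordinator, only a common random string that is independent of the compute times.

**Algorithm 1.** Shared sampling, at each worker.

```
for k = 1, 2, ... do
    compute step k and publish the counter k
    read the sample S_k from block k of the common random string
    wait until every worker in S_k has a counter of at least k - s
end for
```

Each worker reads $\beta$ counters per round, as in private sampling. The same $\beta$ counters are now read by everyone, so it is natural to broadcast them. Our model does not charge for these control messages.

## 5 IDLE TIME ANALYSIS

### 5.1 Is Sharing Always Faster

**Theorem 1 (Sharing is optimal on every input).** *Fix $s$, an array of compute times, and a law $Q$ on sets of workers. Among all sampling barriers in which every $S_{i,k}$ has law $Q$, the barrier with $S_{1,k}=\dots=S_{P,k}$ maximises*
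$$\mathbb P\big(T_{i,k}\le t_{i,k}\text{ for all }i\le P,\ k\le n\big),$$
*simultaneously for every $n$ and all deadlines $t_{i,k}$.*

*Proof.* We replace rounds by shared rounds one at a time, and show that the probability never decreases.

Condition on all rounds except round $r$. This fixes the times $T_{l,r-s}$, so the variables $B_j=\max_{l\in S_{j,r}}T_{l,r-s}$ all have the same law. By induction on (1),
$$T_{i,k}=\max\Big\{a_{i,k},\ \max_j(B_j+b_{i,k,j})\Big\},$$
with coefficients in $[-\infty,\infty)$ that do not depend on round $r$.

The event in the theorem is therefore either empty or of the form $\{B_j\le c_j\text{ for all }j\}$. In the second case its probability is at most $\mathbb P(B_1\le\min_jc_j)$. A shared round gives equality. ∎

In words, whatever the stragglers do, it is best for all workers to wait for the same ones.

### 5.2 The Square-Root Law

**Theorem 2 (Square-root law).** *Suppose the vectors $(X_{i,k})_{i\le P}$ are independent over $k$, with $\mathbb EX_{i,k}\le\mu$ and $\operatorname{Var}X_{i,k}\le\sigma_i^2$. Consider a sampling barrier in which worker $i$ belongs to $\bigcup_jS_{j,k}$ with probability at most $q_i$, where $q_i>0$. Then*

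$$\tau\le\mu+\Big(\sum_iq_i\sigma_i^2\Big)^{1/2}.\tag{2}$$

*In particular, $\mathrm{PSP}(g,\beta,s)$ has $\iota^*\le\sigma\sqrt{g\beta}$ for every $P$.*

The times within one step may be arbitrarily dependent. The proof rests on the fact that waiting reduces the spread of the workers' clocks. For a probability vector $\pi$, let $\operatorname{Var}_\pi(t)$ be the variance of $t_i$ when $i$ is drawn from $\pi$.

**Lemma 1.** *Let $t\in[0,\infty)^P$ and $m>0$. Let $S$ be a random set with $\mathbb P(i\in S)\le m\pi_i$. Put $B=\max_{j\in S}t_j$, $u_i=\max(t_i,B)$ and $I=\mathbb E\sum_i\pi_i(u_i-t_i)$. Then*
$$\mathbb E\operatorname{Var}_\pi(u)\le\operatorname{Var}_\pi(t)-I^2/m.$$

*Proof.* For $y\ge0$, put $G(y)=\sum_i\pi_i\mathbf 1\{t_i>y\}$, $F=1-G$ and $\psi(y)=\mathbb P(B>y)$. The union bound gives $\psi\le mG$.

The variance is half the mean squared difference of two independent draws, so
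$$\operatorname{Var}_\pi(t)=2\iint_{0\le y<z}F(y)G(z)\,dy\,dz.$$
Passing from $t$ to $u$ removes exactly the part of this integral with $y<B$. Since $G\ge\psi F/m$, the expected decrease is
$$2\iint_{0\le y<z}\psi(y)F(y)G(z)\,dy\,dz\ \ge\ \frac2m\iint_{0\le y<z}(\psi F)(y)(\psi F)(z)\,dy\,dz=\frac1m\Big(\int_0^\infty\psi F\Big)^2.$$
Finally, $\sum_i\pi_i(u_i-t_i)=\int_0^BF$, whose expectation is $\int_0^\infty\psi F$. ∎

*Proof of Theorem 2.* By monotonicity, we may set $s=0$, replace each sample by the union of the samples of its round, and add constants to make every mean equal to $\mu$. Put $m=\sum_i q_i$, $\pi_i=q_i/m$ and $\bar\sigma^2=\sum_i\pi_i\sigma_i^2$.

Let $V_k=\operatorname{Var}_\pi(T_{\cdot,k})$, and let $I_k$ be the quantity $I$ of Lemma 1 for $t=T_{\cdot,k}$. Then $T_{\cdot,k+1}=u+X_{\cdot,k+1}$. The second vector is independent of $u$ and its coordinates have equal means. So the $\pi$-covariance of the two vectors has expectation zero, and
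$$\mathbb EV_{k+1}\le\mathbb EV_k-\mathbb EI_k^2/m+\bar\sigma^2.$$
Summing from $V_0=0$ gives $\mathbb EV_n\le n\bar\sigma^2$ and $\sum_{k<n}\mathbb EI_k^2\le nm\bar\sigma^2$. By Cauchy–Schwarz,
$$\sum_i\pi_i\,\mathbb ET_{i,n}=n\mu+\sum_{k<n}\mathbb EI_k\le n\big(\mu+\bar\sigma\sqrt m\big).$$
The largest $T_{i,n}$ exceeds the $\pi$-average by at most $(V_n/\min_i\pi_i)^{1/2}$, which has expectation $O(\sqrt n)$. This proves (2). For PSP, take $q_i=g\beta/P$. ∎

In words, variance enters the system at rate at most $\bar\sigma^2$, and each wait removes an amount quadratic in its length. Long waits therefore cannot be sustained. With one shared sample of size one, the system runs within one standard deviation of its slowest mean pace, however many workers it has.

The theorem also covers the grouping strategy of [1] when the classes are fixed in advance. If a shared sample takes $\beta/2$ workers uniformly from each of two classes with average variances $v_1$ and $v_2$, then $\tau\le\mu+\sqrt{\beta(v_1+v_2)/2}$.

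### 5.3 Two Tools for Lower Bounds

From now on, compute times are i.i.d. with finite mean, except where lag is discussed.

**Lemma 2.** *For a symmetric sampling barrier and every $n$,*
$$\mathbb ET_{1,n}/n\le\tau\le\mathbb E\max_iT_{i,n}/n.$$

*Proof.* Cutting a path after step $n$ shows that $\mathbb E\max_iT_{i,n}$ is subadditive. This gives the upper bound.

For the lower bound, take a heaviest path to $(1,n+n')$ among those starting at step $n+1$. Its weight has the law of $T_{1,n'}$, and its first worker $J$ is independent of $T_{\cdot,n}$. Precede it by a heaviest path to $(J,n)$. By symmetry $\mathbb ET_{J,n}=\mathbb ET_{1,n}$, so $\mathbb ET_{1,n}$ is superadditive. ∎

Recall from Table 1 that $K_d$ counts the workers whose first step can delay step $d+1$ of worker 1.

**Lemma 3.** *If a symmetric sampling barrier has $\mathbb P(K_d\ge\kappa+1)\ge1/3$ for integers $d,\kappa\ge1$, then $\iota^*\ge\frac{\sigma}{30}\sqrt{\kappa/d}$.*

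*Proof.* Let $X$ equal $b=\sigma/\sqrt p$ with probability $p=1/(4d\kappa)$, and $0$ otherwise. Let $A$ be the set of workers $l$ with a path from $(l,d)$ to $(1,2d)$. Its size has the law of $K_d$.

Let $E$ be the event that worker 1 has only zero times in steps $1,\dots,2d$, while another worker of $A$ has a nonzero time in steps $1,\dots,d$. Then
$$\mathbb P(E)\ge(1-2dp)\cdot\tfrac13\cdot(1-e^{-1/4})\ge\tfrac1{30}.$$
Also $T_{1,2d}\ge\sum_{k\le2d}X_{1,k}+b\mathbf 1_E$. Lemma 2 gives $\iota\ge b/(60d)$, which is the claim. ∎

### 5.4 How Tight Is the Law

**Theorem 3 (Exact worst case).** *Fix $g,\beta\ge1$ and $s\ge0$. For $\mathrm{PSP}(g,\beta,s)$, as $P\to\infty$ through multiples of $g$,*
$$\iota^*\longrightarrow\sigma\sqrt{g\beta}.$$

The limit does not depend on $s$: no fixed staleness lowers the worst case. The laws that approach it have rare delays on many separate scales. We construct them through a packing problem.

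Let $\nu\ne0$ be a finite measure with finite support in $(0,\infty)$. Consider a Poisson process of intervals $[u,t]$, $0<u<t$, with weights $x$ and intensity $du\,dt\,\nu(dx)$. Let $W_\nu(h)$ be the largest total weight of disjoint intervals inside $(0,h)$. Its expectation is superadditive in $h$, so
$$a(\nu)=\lim_{h\to\infty}\mathbb EW_\nu(h)/h$$
exists in $(0,\infty]$.

**Lemma 4.** *For every $\varepsilon\in(0,1)$ there is such a $\nu$ with $\int x^2\,d\nu=1$ and $a(\nu)>1-\varepsilon$.*

*Proof.* We first add one scale. Let $0<a<a(\nu)$ and $v>0$. We claim that $\nu'=\nu+(v/x^2)\delta_x$ satisfies

$$a(\nu')^2>a^2+v-v^2/a^2\quad\text{for all large }x.\tag{3}$$

Choose $c$ with $\mathbb EW_\nu(h)\ge ah-c$ for all $h\ge0$. Call the intervals from the added atom *new*, and put $h_0=x/a$. Among new intervals of length at most $h_0$, take the one $[U,C]$ that ends first. Fill $(0,U)$ optimally with old intervals. Then restart from $C$, using only intervals that begin after $C$. The resulting cycles are i.i.d.

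Right endpoints of eligible new intervals arrive at rate $(v/x^2)\min(t,h_0)$ at time $t$. Hence
$$\mathbb EC\le h_0+\frac{x^2}{vh_0}=\frac xa+\frac{xa}v.$$
Given $C$, the length $C-U$ is uniform on $(0,\min(C,h_0))$, so its mean is at most $h_0/2$. The expected weight collected in a cycle is thus at least
$$x+a\,\mathbb EU-c\ \ge\ a\,\mathbb EC+x/2-c.$$
For $x\ge2c$, the renewal-reward theorem gives
$$a(\nu')\ge a+\frac{x/2-c}{x/a+xa/v}\ \xrightarrow[x\to\infty]{}\ a+\frac{av}{2(v+a^2)}.$$
The square of this limit is strictly greater than $a^2+a^2v/(v+a^2)$, which is at least $a^2+v-v^2/a^2$. This proves (3).

Now start from $\nu_0=\varepsilon\delta_1$ and fix $0<a_0<a(\nu_0)$. Take $N$ so large that $v=(1-\varepsilon)/N\le a_0^2$, and put $a_{j+1}^2=a_j^2+v-v^2/a_0^2$. Then $a_j\ge a_0$ for all $j$, so (3) gives successive measures $\nu_j$ with $a(\nu_j)>a_j$. The measure $\nu_N$ has second moment 1, and
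$$a_N^2\ge a_0^2+1-\varepsilon-\frac1{Na_0^2}.$$
For large $N$ this is at least $1-\varepsilon$, so $a(\nu_N)>1-\varepsilon$. ∎

*Proof of Theorem 3.* Theorem 2 gives the upper bound. Put $m=g\beta$. Take $\nu$ from Lemma 4, and an integer $h$ with $\mathbb EW_\nu(h)/h>1-\varepsilon$.

For a large integer $M$, let $X=Mx$ with probability $\nu(\{x\})/(mM^2)$ for each atom $x$, and let $X=0$ otherwise. Then $\mathbb EX^2=1/m$, and $\mu\to0$ as $M\to\infty$. Put $n=hM$.

Call rounds $1,\dots,n-1$ *regular* if both of the following hold:

1. The $m(n-1)$ workers drawn in these rounds are distinct.
2. In every run of $\lfloor\sqrt M/2\rfloor$ consecutive rounds among them, each group draws a member of every group.

For fixed $M$, the first condition holds with probability tending to 1 as $P\to\infty$. The second fails with probability at most $ng^2(1-1/g)^{\lfloor\sqrt M/2\rfloor}$, which tends to 0 as $M\to\infty$, uniformly in $P$.

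Condition on regular rounds. Whenever worker $j$ is drawn in round $t$ and $X_{j,u}=Mx>0$ for some $u<t-s$, record the interval $[u/M,t/M]$ with weight $x$. By the first condition, the record involves $m$ independent compute times for each pair $(u,t)$. Its law depends neither on $P$ nor on the samples. Each such pair contributes $\nu(\{x\})/M^2$ intervals of weight $x$ in expectation. So, by the Poisson limit theorem, the record converges in law as $M\to\infty$ to the process that defines $W_\nu(h)$.

Let $W^{(M)}$ be the largest weight of a disjoint recorded family in which all gaps, including the gap between the last interval and $h$, are at least $M^{-1/2}$. The limiting process has finitely many intervals, with distinct endpoints. Hence $W^{(M)}$ converges in law to $W_\nu(h)$.

For large $M$, one path collects any such family. After collecting $X_{j,u}$, it stays on worker $j$ until step $t-s$. At step $t+1$ it can then move to any member of the group that drew $j$.

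Suppose its next target is $(j',u')$, where $u'\ge t+\sqrt M$. By the second condition, the group of $j'$ draws a member $l$ of the former group in some round $t'$ with $t+s+1\le t'<u'$. The path moves to $l$ at step $t+1$, stays until step $t'-s$, moves to $j'$, and stays there until step $u'$. It reaches $(1,n)$ in the same way.

Thus $T_{1,n}\ge MW^{(M)}$ when the rounds are regular. Lemma 2 and Fatou's lemma give
$$\liminf_{M\to\infty}\ \liminf_{P\to\infty}\ (\tau-\mu)\ \ge\ \mathbb EW_\nu(h)/h>1-\varepsilon.$$
Fix a large $M$ and multiply all times by $\sigma\sqrt m$. The variance becomes at most $\sigma^2$, so $\liminf_P\iota^*\ge(1-\varepsilon)\sigma\sqrt m$. ∎

### 5.5 From Shared to Private

**Theorem 4 (Any number of samples).** *Let $P\ge2$, $1\le\beta\le P$ and $g\mid P$. Put $\ell=\lceil\log_{\beta+1}P\rceil$ and $R=\min\{g\beta,\ P/\ell\}$. Then $\mathrm{PSP}(g,\beta,0)$ satisfies*
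$$\frac{\sigma\sqrt R}{300}\le\iota^*\le4\sigma\sqrt R.$$

*Proof. Upper bound.* By Theorem 2, it suffices to show $\iota\le4\sqrt{P/\ell}$ when $\sigma=1$.

There are at most $P(\beta+1)^{\ell-1}\le P^2$ paths from step 1 to step $\ell$, each with $\ell$ vertices. Put $b=\sqrt{P\ell}$ and write $X-\mu=Z+(X-\mu-b)^+$, where $Z=\min(X-\mu,b)$. Since $(y-b)^+\le y^2/(4b)$, the second terms over all $P\ell$ vertices have expected sum at most $b/4$.

For $z\le b$ and $\theta>0$, we have $e^{\theta z}\le1+\theta z+z^2e^{\theta b}/b^2$. Take $\theta=(\ln P)/b$. Since $\mathbb EZ\le0$ and $\mathbb EZ^2\le1$, we get $\mathbb Ee^{\theta Z}\le e^{1/\ell}$. By Jensen's inequality and a sum over paths, the largest path sum of $Z$ has expectation at most $(2\ln P+1)/\theta\le3.5\,b$. Lemma 2 gives $\iota\le4b/\ell$.

*Lower bound.* A set of $\beta$ independent uniform draws can be coupled inside a uniform $\beta$-subset. We may therefore use such draws, which only decreases $K_d$.

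Explore backwards from worker 1, one round at a time. In each round, every group containing a worker already reached reveals its $\beta$ draws. List the draws in order as an i.i.d. uniform sequence $Y_1,Y_2,\dots$. Let $\rho(N)$ be the number of groups that meet $\{1,Y_1,\dots,Y_N\}$. The number $N_d$ of draws revealed in $d$ rounds satisfies
$$N_0=0,\qquad N_{d+1}=N_d+\beta\rho(N_d),$$
and the number of workers reached is $|\{1,Y_1,\dots,Y_{N_d}\}|$.

While $\rho\le g/2$, each draw finds a new group with probability at least $1/2$. For an integer $1\le r\le g/2$, Hoeffding's inequality gives $\mathbb P(\rho(8r)\le r)\le e^{-9r/4}$. These bounds sum to less than $0.12$. Outside these events,
$$\rho(N)\ge\min(N/8,\ g/2)\quad\text{for all }N.$$
Each round after the first then multiplies $N_d$ by at least $1+\beta/8$, or adds at least $g\beta/2$ to it. Since $(1+\beta/8)^8\ge1+\beta$, we have $N_D\ge P$ for
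$$D=1+8\ell+\lceil2P/(g\beta)\rceil\le12P/R.$$

The first $P$ draws miss at most $(P-1)/e$ of the workers $2,\dots,P$ in expectation. By Markov's inequality, they miss more than three quarters of them with probability less than $1/2$. Hence $K_D-1\ge\lceil P/8\rceil$ with probability at least $1/3$. Lemma 3 gives $\iota^*\ge\frac\sigma{30}\sqrt{R/96}\ge\sigma\sqrt R/300$. ∎

BSP is the case $\beta=P$, with $\iota^*$ of order $\sigma\sqrt P$. So in the worst case, private sampling improves on BSP only by a factor of order $\sqrt{\log_{\beta+1}P}$. A delay spreads through private samples like a rumour, and reaches a constant fraction of the workers in $O(\ell)$ rounds.

## 6 EVALUATION

The comparisons in this section are analytic; we report no experiments.

### 6.1 Heavy-Tailed Stragglers

The laws used for the lower bound in Theorem 4 depend on $P$. The separation also holds for a single law.

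**Theorem 5 (Scalability for a fixed law).** *Fix $\beta\ge1$, $s\ge0$, and i.i.d. compute times with the law of $X$, where $\mathbb EX<\infty$. Consider $\mathrm{PSP}(g,\beta,s)$ as $P\to\infty$.*

*(a) If $g$ is fixed, then $\tau$ stays bounded if and only if $\mathbb EX^2<\infty$.*

*(b) If $g\to\infty$, however slowly, then $\tau$ stays bounded if and only if $\mathbb Ee^{\theta X}<\infty$ for some $\theta>0$.*

*Proof of (a).* Sufficiency is Theorem 2. For necessity, suppose $\tau\le c$ for all large $P$. By Lemma 2, $\mathbb ET_{1,n}\le cn$. By Theorem 1 and monotonicity, the same bound holds for one shared sample consisting of one worker $J_t$ in round $t$.

For fixed $n$, the workers $J_1,\dots,J_n$ are distinct with probability tending to 1. Conditionally on this, the variables $\xi_{t,u}=X_{J_t,u}$ are i.i.d. Define $L_0=0$ and
$$L_t=\max\Big\{L_{t-1},\ \max_{1\le u\le t-s}(L_{u-1}+\xi_{t,u})\Big\}.$$
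By induction, no worker starts step $t+1$ before time $L_t$. Letting $P\to\infty$, we find that $e_t=\mathbb EL_t$ satisfies $e_t\le c(t+1)$. The recursion for $L$ is a version of the model of [10]; we give a short argument for the moment condition.

Put $c'=c+1$. The sequence $c't-e_t$ tends to infinity, so it attains its running maximum at arbitrarily large $t$. For such $t$, we have $e_t-e_{u-1}\le c'(t-u+1)$ for all $1\le u\le t$. Conditioning on $\xi_{t,\cdot}$ and applying Jensen's inequality gives
$$e_t\ge\mathbb E\max_{1\le u\le t-s}(e_{u-1}+\xi_{t,u}).$$
Combining these facts and letting $t\to\infty$, we get $\mathbb E\sup_{j>s}(\xi_j-c'j)\le0$ for i.i.d. copies $\xi_j$ of $X$.

This supremum is bounded below by an integrable variable, so its positive part is integrable. It exceeds $y\ge0$ with probability at least $1-e^{-\varphi(y)}$, where $\varphi(y)=\sum_{j>s}\mathbb P(X>y+c'j)$. The function $\varphi$ is bounded because $\mathbb EX<\infty$. Therefore
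$$\int_0^\infty\varphi=\sum_{j>s}\mathbb E(X-c'j)^+<\infty,$$
which forces $\mathbb EX^2<\infty$.

*Proof of (b).* At most $P(\beta+1)^n$ paths run from step 1 to step $n$, each with at most $n$ vertices. Summing their exponential moments gives
$$\tau\le\theta^{-1}\ln\big((\beta+1)\,\mathbb Ee^{\theta X}\big).$$

Conversely, suppose $\tau\le c$. Fix $d$ and put $n_d=d(s+1)+1$. Starting from $(1,n_d)$, move back $d$ times, each time from $(i,k+1)$ to all $(j,k-s)$ with $j\in S_{i,k}\cup\{i\}$. As $g\to\infty$, with probability tending to 1, every draw lands in a group not seen before. We then reach $(\beta+1)^d$ distinct workers at step 1.

By Lemma 2, the maximum of $(\beta+1)^d$ copies of $X$ has expectation at most $cn_d$. So it exceeds $2cn_d$ with probability at most $1/2$. It follows that $\mathbb P(X>2cn_d)\le(\ln2)(\beta+1)^{-d}$ for every $d$, which is an exponential tail bound. ∎

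*Results.* With lognormal compute times, or Pareto times of index above 2, shared PSP keeps a bounded time per iteration as the system grows. Private PSP with the same $\beta$ and $s$ does not.

### 6.2 Sequence Inconsistency

A barrier that never waits has no idle time, so we must check that a shared sample still synchronises.

**Proposition 1.** *Let $0<q\le1$. Suppose each sample of a sampling barrier misses any given set of $r$ workers with probability at most $(1-q)^r$. Then its lag is at most $s+H_P/(qP)$. In particular, $\mathrm{PSP}(g,\beta,s)$ has lag at most $s+H_P/\beta$.*

*Proof.* Fix the compute times, $k$ and $j$. Condition on the rounds before $k$, which determine $T_{\cdot,k}$. Let $r_i$ be the number of workers $l$ with $T_{l,k}\ge T_{i,k}$.

For $d\ge1$, worker $j$ can start step $k+s+d$ strictly before $T_{i,k}$ only if its samples in rounds $k+s,\dots,k+s+d-1$ all miss these $r_i$ workers. Hence the conditional mean of $\Lambda_{i,k,j}$ is at most
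$$s+\sum_{d\ge1}(1-q)^{r_id}\le s+\frac1{qr_i}.$$
Now average over $i$ and use $\sum_i1/r_i\le H_P$.

A uniform $\beta$-subset misses $r$ given workers with probability $\binom{P-\beta}{r}/\binom Pr\le(1-\beta/P)^r$. So for PSP we may take $q=\beta/P$. ∎

*Results.* A shared sample of size $\lceil H_P\rceil$ with $s=0$ has lag at most one iteration on every input. Its worst-case idle time is at most $\sigma\sqrt{\lceil H_P\rceil}$.

### 6.3 Comparison With All Symmetric Sampling Barriers

No other symmetric choice of samples can remove this logarithm.

**Theorem 6 (Optimal trade-off).** *Let $P\ge36$ and $\lambda\ge1$. Every symmetric sampling barrier with lag at most $\lambda$ has*
$$\iota^*\ge\frac{\sigma}{74}\sqrt{\frac{\ln P}{\lambda}}.$$
*Conversely, take $s=0$ and one shared sample that contains each worker independently with probability $H_P/(\lambda P)$. This barrier has lag at most $\lambda$ and*
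$$\iota^*\le\sigma\sqrt{\frac{H_P}{\lambda}}.$$

*Proof.* The converse follows from Proposition 1 and Theorem 2.

For the lower bound, let $(X_{i,1})_i$ be a uniform random permutation of $1,\dots,P$, and let all later times be zero. Worker 1 starts step $d+1$ at the largest first-step time among the $K_d$ workers with a path to $(1,d+1)$. Given the samples, the expected number of workers that finish step 1 later than this is $(P-K_d)/(K_d+1)$. The lag bound holds for each permutation, and hence for their average. So

$$\lambda\ge\sum_{d\ge1}\mathbb E\,\frac{P-K_d}{P(K_d+1)}.\tag{4}$$

Put $m=(30\iota^*/\sigma)^2$. Lemma 3 with $\kappa=\lfloor md\rfloor+1$ shows that $\mathbb P(K_d\le md+1)>2/3$ for every $d$. Whenever $md+1\le P/2$, the $d$-th term of (4) is therefore at least $1/(3(md+2))$. In particular $m>0$, since otherwise the sum diverges.

If $m+2\le\sqrt P/2$, then
$$\lambda\ge\frac13\int_1^{(P/2-1)/m}\frac{dx}{mx+2}=\frac1{3m}\ln\frac{P/2+1}{m+2}\ge\frac{\ln P}{6m}.$$
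Otherwise $m>\sqrt P/2-2\ge(\ln P)/6$, because $P\ge36$. In both cases $m\ge(\ln P)/(6\lambda)$. Since $30\sqrt6<74$, the theorem follows. ∎

The two requirements pull against each other. Small lag on every input forces the number of workers that can delay a given worker to grow quickly with $d$. Small idle time forces it to grow slowly.

For $\lambda\le H_P$, the ordinary shared barrier $\mathrm{PSP}(1,\lceil H_P/\lambda\rceil,0)$ is also optimal up to a constant. For SSP we have $K_{s+1}=P$, so Lemma 3 gives the entry in Table 2.

**TABLE 2: Lag and Worst-Case Idle Time**

| Barrier | Lag | $\iota^*/\sigma$ |
|---|---|---|
| BSP | $0$ | $\Theta(\sqrt P)$ |
| SSP | $\le s$ | $\Omega\big(\sqrt{P/(s+1)}\big)$ |
| Private PSP, $s=0$ | $\le H_P/\beta$ | $\Theta\big(\sqrt{P/\lceil\log_{\beta+1}P\rceil}\big)$ |
| Shared PSP, $s=0$ | $\le H_P/\beta$ | $\le\sqrt\beta$, attained as $P\to\infty$ |
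| Best symmetric sampling barrier | $\le\lambda$, with $\lambda\ge1$ | $\Theta\big(\sqrt{(\ln P)/\lambda}\big)$ |

*Results.* At constant lag, a shared sample has worst-case idle time of order $\sigma\sqrt{\ln P}$, which is the best possible order in its class. SSP with constant staleness, and private PSP with $s=0$, need $\sigma P^{1/2-o(1)}$.

## 7 CONCLUSION

Besides sample size and staleness, PSP has a third parameter: the number of independent samples drawn per round. One is the fastest choice on every input. For i.i.d. compute times and fixed parameters, the worst-case idle time of a large system is exactly $\sigma\sqrt{g\beta}$. A shared sample also gives the best trade-off between lag and idle time, up to constants, among symmetric sampling barriers.

These results concern samples that are independent of the workers' progress and are kept while waiting. They do not cover barriers that adapt to observed progress or redraw a sample while blocked, and they do not measure model accuracy. The constants in Theorems 4 and 6 have not been optimised, and we leave their exact values open.
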